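# The Price of Adaptivity in Principal Component Regression, with Applications to Panel Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component regression (PCR) fits a linear model when low-rank covariates are seen only through noise. Agarwal, Harris, Whitehouse and Wu (2023) bounded its error uniformly over time for adaptively collected data. We prove a sharper bound for the same estimator, together with a minimax lower bound that matches it up to logarithmic factors unless the outcome noise is very large. The cost of adaptivity is governed by the *leakage*, which measures the information that actions carry about the covariate noise of their own rounds. A policy that reacts only to the past has no leakage. Any policy that plays an action $c$ times in $n$ rounds has leakage $O(c\log(en/c))$, and in the worst case every estimator pays this much. For well-balanced covariates, a pooled variant of PCR improves the known rate $r^2/(n\wedge d)$ to the optimal $r/(n\wedge d)$, without requiring actions to be played equally often. As applications to panel data, we obtain sharper counterfactual predictions and an optimistic treatment policy with lower regret.

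## 1 Introduction

Decisions are often based on noisy measurements, and the outcomes of those decisions then become training data. A simple model of this situation is *error-in-variables* regression with actions. In round $n$ a learner sees $Z_n=X_n+\epsilon_n\in\mathbb R^d$, picks an action $a_n\in\{1,\dots,A\}$, and receives $Y_n=\langle\theta(a_n),X_n\rangle+\xi_n$. The *true covariates* $X_n$ are hidden and lie in an unknown subspace of dimension $r$. The aim is to estimate the *slope vectors* $\theta(a)$.

Agarwal et al. (2023) analyzed PCR in this model when covariates and actions are chosen adaptively. Let $s$ be the $r$-th singular value, and $\kappa$ the condition number, of the true covariates on which action $a$ was played. Their main theorem, which to our knowledge remains the best guarantee for this setting, states that uniformly over time

$$\|\widehat\theta_n(a)-\theta(a)\|^2=\widetilde O\Big(\kappa^2\,\frac{n+d}{s^2}\Big).\tag{1}$$

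The numerator counts the noise of all $n$ rounds, even if $a$ was played only $c\ll n$ times. The authors identify this as the price of adaptivity in their analysis and note that it may be loose for rare actions. We determine the true price.

### 1.1 Contributions

1. **A sharper bound.** With noise levels and $\|\theta(a)\|$ treated as constants, we show that the same estimator satisfies, uniformly over time,
$$\|\widehat\theta_n(a)-\theta(a)\|^2=\widetilde O\Big(\frac{d+I}{s^2}+\frac{c^2}{s^4}\Big),$$
where $I$ is the leakage (Theorem 3.1). We may take $I=0$ if actions do not depend on the current covariate noise, and $I=2c\log(en/c)$ for every policy. The factor $\kappa^2$ is gone, and the required signal drops from $s^2\gtrsim n+d$ to $s^2\gtrsim c+d+I$. Theorem 3.4 is a computable version with explicit constants. Both theorems also cover a pooled estimator that learns the subspace from all rounds.

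2. **A matching lower bound.** Each of the terms $d/s^2$, $I/s^2$ and $c^2/s^4$ is unavoidable for every estimator, over the whole range $0\le I\le c\log(n/c)$ (Theorem 3.5). Thus adapting to the past costs at most logarithmic factors, while adapting to the current noise costs order $I/s^2$.

3. **Panel data.** We improve the known counterfactual prediction rate under adaptive assignment (Theorem 4.1). We also give an optimistic assignment algorithm with better regret (Theorem 5.1), a direction left open by Agarwal et al. (2023).

### 1.2 Related Work

**Error-in-variables regression.** For fixed designs, Agarwal, Shah and Shen (2025) give finite-sample bounds for PCR, which Shen (2026) improves for well-conditioned covariates. Theorem 3.1 improves on these rates as well. A preprint version of the former paper shows that constant error is unavoidable at a constant signal to noise ratio. Minimax results for other non-adaptive models appear in Meza and Singh (2025) and Dang, Patil and Rinaldo (2026). The fact that independent noise acts partly at second order is familiar from factor models (Bai and Ng, 2006) and singular subspace estimation (Cai and Zhang, 2018). We determine how much of this effect survives adaptivity. Our $c^2/s^4$ lower bound quantifies the Gaussian non-identifiability of Reiersøl (1950).

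**Self-normalized concentration.** We use the method of mixtures (de la Peña, Klass and Lai, 2004; Abbasi-Yadkori, Pál and Szepesvári, 2011). Our logarithmic terms have the form found by Whitehouse, Wu and Ramdas (2023). These inequalities require each regressor to be fixed before its noise is drawn, which fails for $\mathbb 1\{a_n=a\}X_n$ and $\epsilon_n$. We correct the supermartingale with a likelihood ratio. The idea of paying for selection with information or description length comes from adaptive data analysis (Dwork et al., 2015; Russo and Zou, 2016; Hellström and Durisi, 2020).

**Panel data and noisy contexts.** Estimating factors from the pre-treatment outcomes of all units is standard (e.g. Bai and Ng, 2021), so the novelty of our pooled estimator lies in its guarantee. Kim et al. (2023) and Guo, Xu and Murphy (2023) study bandits with noisy contexts that have no low-rank structure. Our algorithm uses the enlarged confidence widths of misspecified linear bandits (Lattimore, Szepesvári and Weisz, 2020).

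## 2 Setting and Background

**Notation.** Matrices are bold, and $\|\cdot\|$ is the Euclidean or operator norm. The singular values of $\mathbf M$ are $\sigma_1(\mathbf M)\ge\sigma_2(\mathbf M)\ge\cdots$, and $\kappa(\mathbf M)=\sigma_1(\mathbf M)/\sigma_r(\mathbf M)$. We write $\mathbf M^+$ for the pseudoinverse and $\mathbf\Pi_{\mathbf M}=\mathbf M\mathbf M^+$ for the projection onto the column space. The symbol $\lesssim$ hides universal constants, and $\widetilde O$ also hides logarithmic factors.

### 2.1 Problem Setup

Fix an unknown subspace $W^*\subset\mathbb R^d$ of known dimension $r$. Let $\mathbf P$ be the projection onto it and $\mathbf P^\perp=\mathbf I-\mathbf P$. All $X_n$ and $\theta(a)$ lie in $W^*$, and $\|\theta(a)\|\le L$.

The order of play is described by $\sigma$-fields $\mathcal F_n\subseteq\mathcal G_n\subseteq\mathcal H_n\subseteq\mathcal F_{n+1}$. The variables $X_n,\epsilon_n,a_n,\xi_n$ are measurable with respect to these four fields, respectively. Covariates and actions are otherwise arbitrary.

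**Assumption 2.1 (Covariate noise).** $\mathbb E[e^{\langle u,\epsilon_n\rangle}\mid\mathcal F_n]\le e^{\sigma^2\|u\|^2/2}$ for all $u\in\mathbb R^d$.

**Assumption 2.2 (Outcome noise).** $\mathbb E[e^{\lambda\xi_n}\mid\mathcal H_n]\le e^{\eta^2\lambda^2/2}$ for all $\lambda\in\mathbb R$.

Let $c_n(a)$ count the rounds $t\le n$ with $a_t=a$. Stacking $X_t,Z_t,\epsilon_t,Y_t,\xi_t$ over these rounds as rows gives $\mathbf X_n(a),\mathbf Z_n(a),\mathbf E_n(a),\mathbf Y_n(a),\mathbf\Xi_n(a)$. We add a dummy action $\star$ that counts as played in every round, so $\mathbf Z_n(\star)$ has all $n$ rows.

### 2.2 Principal Component Regression

Let $\mathbf Q_n(a)\in\mathbb R^{d\times r}$ hold the top $r$ right singular vectors of $\mathbf Z_n(a)$.

**Definition 2.3 (Adaptive and pooled PCR).** For $\rho\ge0$, consider the estimate
$$\mathbf Q(\mathbf M^\top\mathbf M+\rho\mathbf I)^{-1}\mathbf M^\top\mathbf Y_n(a),\qquad \mathbf M=\mathbf Z_n(a)\mathbf Q.$$
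*Adaptive PCR* $\widehat\theta_n(a)$ uses $\mathbf Q=\mathbf Q_n(a)$. *Pooled PCR* $\widehat\theta^\star_n(a)$ uses $\mathbf Q=\mathbf Q_n(\star)$.

The first of these is the estimator in (1).

### 2.3 Leakage and Signal to Noise Ratio

Fix an action $a$. Put $b_t=\mathbb 1\{a_t=a\}$ and $\pi_t(b)=\mathbb P(b_t=b\mid\mathcal G_t)$. A *forecast* is a sequence of $\mathcal F_t$-measurable distributions $q_t$ on $\{0,1\}$. It may use the past and $X_t$, but not $\epsilon_t$.

**Definition 2.4 (Leakage).** A nonnegative process $I_n(a)$ is a *leakage bound* if, for some forecast, almost surely
$$\sum_{t\le n}\log\frac{\pi_t(b_t)}{q_t(b_t)}\le I_n(a)\quad\text{for all }n.$$

Call a policy *noise-blind* if every $\pi_t$ is $\mathcal F_t$-measurable. This includes fixed designs and all randomized rules based on the past and the true covariates.

**Lemma 2.5 (Size of the leakage).** The following are leakage bounds.

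(a) $I_n(a)=0$, if the policy is noise-blind or $a=\star$.

(b) $I_n(a)=\log\big((n+1)\binom n{m_n}\big)$, if $m_n$ counts the errors up to round $n$ of some $\mathcal F_t$-measurable guesses of $b_t$.

In particular, every policy has a computable leakage bound with $I_n(a)\le 2c_n(a)\log(en/c_n(a))\le 2n$ whenever $c_n(a)\ge1$.

For a deterministic policy, we can guess the decision it would make on $X_t$. Then $m_n$ counts only the rounds in which the noise changed the decision. From now on we fix a leakage bound for each action, with $I_n(\star)=0$. We also fix $\delta\in(0,1)$ and put $\ell=\log(8A/\delta)$.

**Definition 2.6 (Signal to noise ratio).** Let $\mathrm{snr}_n(a)=\sigma_r(\mathbf X_n(a))/U_n(a)$, where the noise levels in $\mathbb R^d$ and in $W^*$ are
$$U_n(a)=4\sigma\sqrt{c_n(a)+I_n(a)+2d+\ell},\qquad V_n(a)=4\sigma\sqrt{c_n(a)+I_n(a)+2r+\ell}.$$

Agarwal et al. (2023) divide by a quantity of order $\sqrt{n+d}$ instead. By Lemma 2.5 our ratio is at least of the same order, and it can be much larger for a rare action.

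## 3 Sharp Adaptive Bounds for Principal Component Regression

We first state the rate, then a computable bound that implies it, and finally the lower bound. Logarithmic terms are collected in
$$J(\mathbf M)=r\log(5\kappa(\mathbf M))+2\log\log_2\big(\sigma_r(\mathbf M)^2/\sigma^2\big)+\ell=\widetilde O(r).$$

**Theorem 3.1 (Rate of convergence).** Let Assumptions 2.1 and 2.2 hold and let $0\le\rho\le\sigma^2$. With probability at least $1-\delta$, the following holds for all $n\ge1$ and $a\in[A]$ with $\mathrm{snr}_n(a)\ge4$. Write $c=c_n(a)$, $I=I_n(a)$, $s=\sigma_r(\mathbf X_n(a))$, $J=J(\mathbf X_n(a))$ and $\bar L=L+\eta U_n(a)V_n(a)/(\sigma s^2)$. Then
$$\|\widehat\theta_n(a)-\theta(a)\|^2\lesssim\frac{\eta^2J}{s^2}+\bar L^2\left(\frac{\sigma^2(d+J+I)}{s^2}+\frac{\sigma^4c^2}{s^4}\right).\tag{2}$$
If also $\mathrm{snr}_n(\star)\ge4$, then with $S=\sigma_r(\mathbf X_n(\star))$ and $J_\star=J(\mathbf X_n(\star))$,
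$$\|\widehat\theta^\star_n(a)-\theta(a)\|^2\lesssim\frac{\eta^2J}{s^2}+\bar L^2\left(\frac{\sigma^2(J+I)}{s^2}+\frac{\sigma^4c^2}{s^4}+\frac{\sigma^2(d+J_\star)}{S^2}+\frac{\sigma^4n^2}{S^4}\right).\tag{3}$$

The proof is in Appendix B.1. Note that $\bar L\lesssim L$ whenever $\eta\lesssim\sigma L\,\mathrm{snr}_n(a)^2$. For constant $\sigma,\eta,L$, the bound (2) is always $\widetilde O(\mathrm{snr}_n(a)^{-2})$, which improves on (1). For noise-blind policies it can be as small as $\mathrm{snr}_n(a)^{-4}$.

Agarwal et al. (2023) also treat bounded noise whose subGaussian parameter may be large. There the factor $\kappa^2$ is removed by the deterministic inequality
$$\|\widehat\theta_n(a)-\theta(a)\|\le\frac{2L\|\mathbf E_n(a)\|+\|\mathbf\Xi_n(a)\|}{\sigma_r(\mathbf Z_n(a))}+\frac{\rho L}{\sigma_r(\mathbf Z_n(a))^2}.\tag{4}$$
This is a perturbation bound of classical type (cf. Hansen, 1987), and we verify it in Appendix B.1.

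The rates become explicit under a standard condition on the spectrum.

**Assumption 3.2 (Balanced spectrum at $(n,a)$).** For $a'\in\{a,\star\}$, we have $\mathrm{snr}_n(a')\ge4$ and $\sigma_i(\mathbf X_n(a'))=\Theta(\sqrt{c_n(a')d/r})$ for all $i\le r$.

**Corollary 3.3.** Let $\sigma,\eta,L=\Theta(1)$. On the event of Theorem 3.1, whenever Assumption 3.2 holds, the squared error is $\widetilde O$ of the following.

| | any policy | noise-blind policy |
|---|---|---|
| $\widehat\theta_n(a)$ | $r/c+r/d$ | $r/c+r^2/d^2$ |
| $\widehat\theta^\star_n(a)$ | $r/n+r/d$ | $r/n+r^2/(cd)+r^2/d^2$ |

This follows from (2) and (3) by substituting $I=\widetilde O(c)$ or $I=0$ and using $r\le c\wedge d$.

The earlier rate was $r^2/(n\wedge d)$. It required a balanced spectrum for every action, which implies one for $\star$ because Gram matrices add. It also required $A=O(r)$ and comparable counts $c_n(a)$, and we need neither.

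There is a gain for fixed designs too. With one action, a balanced spectrum, $\sigma,\eta=\Theta(1)$ and $L^2=\Theta(r/d)$, Shen (2026, Theorem 2) obtains $\widetilde O(r^2/(nd)+r^2/d^2)$. In that regime $\bar L=\widetilde O(L)$, and (2) gives $\widetilde O(r^2/(nd)+r^3/d^3)$.

We now give the computable bound. For $a\in[A]\cup\{\star\}$, with $\hat s=\sigma_r(\mathbf Z_n(a))$, define
$$\tau_n(a)=\min\left\{\frac{U_n(a)}{\hat s},\ \frac{4\sigma\sqrt{J(\mathbf Z_n(a))+I_n(a)+2d}}{\hat s}+\frac{U_n(a)^2}{\hat s^2}\right\}.$$

**Theorem 3.4 (Empirical guarantee).** Let Assumptions 2.1 and 2.2 hold and let $\rho\ge0$. With probability at least $1-\delta$, the following holds for all $n$, $a\in[A]$ and $a'\in\{a,\star\}$.

Let $\widehat\theta$ be the estimate of $\theta(a)$ that uses $\mathbf Q=\mathbf Q_n(a')$. Write $\tilde s=\sigma_r(\mathbf Z_n(a)\mathbf Q)$, $\tau=\tau_n(a')$, $\widehat J=J(\mathbf Z_n(a))$, and $U,V,I$ for $U_n(a),V_n(a),I_n(a)$. If $\tilde s\ge2U$ and $\sigma_r(\mathbf Z_n(a'))\ge2U_n(a')$, then
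$$\|\mathbf P(\widehat\theta-\theta(a))\|\le\mathrm{err},\qquad\|\widehat\theta-\theta(a)\|\le\mathrm{err}+2L\tau,$$
where
$$\mathrm{err}=\frac{2\eta\sqrt{\widehat J}+2\sigma L\sqrt{\widehat J+I}}{\tilde s}+\frac{L(V^2+2\rho)}{\tilde s^2}+\frac{\tau U}{\tilde s}\Big(2L+\frac{\eta V}{2\sigma\tilde s}\Big).$$

*Proof.* We drop the indices $n$ and $a$. By Lemma A.3, with probability at least $1-\delta$, for all rounds and actions
$$\|\mathbf E\|\le U,\qquad\|\mathbf E\mathbf P\|\le V,\qquad\|\mathbf\Xi\|\le\eta V/(2\sigma),\tag{5}$$
and, whenever $\sigma_r(\mathbf Z)\ge2U$,
$$\|\mathbf\Pi_{\mathbf X}\mathbf E\|\le4\sigma\sqrt{\widehat J+I+2d},\quad\|\mathbf\Pi_{\mathbf X}\mathbf E\theta\|\le2\sigma L\sqrt{\widehat J+I},\quad\|\mathbf\Pi_{\mathbf Z\mathbf P}\mathbf\Xi\|\le2\eta\sqrt{\widehat J}.\tag{6}$$
The first inequality of each display also holds for $\star$. The rest of the proof is deterministic.

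We use one fact three times. If $\mathbf M$ has $r$ linearly independent columns and $\mathbf\Pi$ is an orthogonal projection, then for any vector or matrix $w$,
$$\|\mathbf\Pi_{\mathbf M}w\|\le\|\mathbf\Pi w\|+\frac{\|(\mathbf I-\mathbf\Pi)\mathbf M\|}{\sigma_r(\mathbf M)}\|w\|.\tag{7}$$
To see this, split $w=\mathbf\Pi w+(\mathbf I-\mathbf\Pi)w$ and note that $\|\mathbf\Pi_{\mathbf M}(\mathbf I-\mathbf\Pi)\|=\|(\mathbf I-\mathbf\Pi)\mathbf M\mathbf M^+\|$.

**Step 1: the subspace.** In this step all quantities belong to $a'$. Let $\mathbf M=\mathbf Z\mathbf Q$. The singular value decomposition gives $\sigma_r(\mathbf M)=\hat s$ and $\mathbf Q^\top=\mathbf M^+\mathbf Z$. Since $\mathbf Z\mathbf P^\perp=\mathbf E\mathbf P^\perp$,
$$\|\mathbf P^\perp\mathbf Q\|=\|\mathbf M^+\mathbf E\mathbf P^\perp\|\le\|\mathbf\Pi_{\mathbf M}\mathbf E\|/\hat s.\tag{8}$$
The numerator is at most $U$. Because $(\mathbf I-\mathbf\Pi_{\mathbf X})\mathbf M=(\mathbf I-\mathbf\Pi_{\mathbf X})\mathbf E\mathbf Q$, (7) also bounds it by $\|\mathbf\Pi_{\mathbf X}\mathbf E\|+U^2/\hat s$. Hence $\|\mathbf P^\perp\mathbf Q\|\le\tau\le1/2$.

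**Step 2: lifting the slope.** We return to action $a$, for which (6) applies because $\sigma_r(\mathbf Z)\ge\tilde s\geq 2U$. Every $y$ in the range of $\mathbf Q$ satisfies $\|\mathbf P^\perp y\|\le\tau\|y\|$, so $\mathbf P$ maps this range bijectively onto $W^*$. Let $\theta^\circ$ be the preimage of $\theta$. Then
$$\mathbf X\theta^\circ=\mathbf X\theta,\qquad\|\theta^\circ\|\le\frac{L}{\sqrt{1-\tau^2}}\le1.2L,\qquad\|\theta^\circ-\theta\|\le1.2L\tau.\tag{9}$$
With $\mathbf M=\mathbf Z\mathbf Q$, we therefore have $\mathbf Y=\mathbf M\mathbf Q^\top\theta^\circ+\mathbf\Xi-\mathbf E\theta^\circ$, and so
$$\widehat\theta-\theta^\circ=\mathbf Q(\mathbf M^\top\mathbf M+\rho\mathbf I)^{-1}\big[\mathbf M^\top(\mathbf\Xi-\mathbf E\theta^\circ)-\rho\mathbf Q^\top\theta^\circ\big].$$
Taking norms and using (9),
$$\|\widehat\theta-\theta^\circ\|\le\frac{\|\mathbf\Pi_{\mathbf M}\mathbf\Xi\|+\|\mathbf\Pi_{\mathbf M}\mathbf E\theta\|+1.2L\tau U}{\tilde s}+\frac{1.2\rho L}{\tilde s^2}.\tag{10}$$

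**Step 3: the noise terms.** We have $\mathbf M=\mathbf Z\mathbf P\mathbf Q+\mathbf E\mathbf P^\perp\mathbf Q$. So (7) with $\mathbf\Pi=\mathbf\Pi_{\mathbf Z\mathbf P}$ gives
$$\|\mathbf\Pi_{\mathbf M}\mathbf\Xi\|\le2\eta\sqrt{\widehat J}+\frac{\tau U}{\tilde s}\cdot\frac{\eta V}{2\sigma}.$$
Next, $\mathbf M=\mathbf X\mathbf Q+\mathbf E\mathbf Q$, where $\|\mathbf E\mathbf Q\|\le V+\tau U$. Also $\|\mathbf E\theta\|\le LV$ and $V\le\tilde s/2$. So (7) with $\mathbf\Pi=\mathbf\Pi_{\mathbf X}$ gives
$$\|\mathbf\Pi_{\mathbf M}\mathbf E\theta\|\le2\sigma L\sqrt{\widehat J+I}+\frac{LV^2}{\tilde s}+\frac{L\tau U}2.$$
Substituting in (10) yields $\|\widehat\theta-\theta^\circ\|\le\mathrm{err}$. The two claims follow from $\mathbf P\theta^\circ=\theta$ and (9). ∎

Finally, we show that no estimator does substantially better.

**Theorem 3.5 (Minimax lower bound).** Let $A\ge2$, $2\le r<d$, $12r\le c\le n/2$ and $0\le I\le c\log(n/c)$. Let $S\ge s$, where $s^2\ge\sigma^2(c+d+I)$ and $s^2\ge\eta^2r/L^2$. Let $\bar\theta$ be any estimator that uses $n$ rounds of data and knows the policy.

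There are an environment satisfying Assumptions 2.1 and 2.2 and a policy with leakage bound $I_n(1)\le I$ such that, with probability at least $1/8$, both
$$c_n(1)\le c,\qquad\sigma_i(\mathbf X_n(1))\in[s,4s],\qquad\sigma_i(\mathbf X_n(\star))\in\big[S,\,2S+4s\sqrt{n/c}\big]\quad(i\le r)\tag{11}$$
and
$$\|\bar\theta-\theta(1)\|^2\gtrsim\frac{\eta^2r}{s^2}+L^2\left(\frac{\sigma^2(r+I)}{s^2}+\frac{\sigma^4c^2}{s^4}+\frac{\sigma^2d}{S^2}\right).$$

Suppose $\bar L\lesssim L$. Up to the ratio of $J$ and $J_\star$ to $r$, this matches (2) when $S=s$. It matches (3) when $S^2/n\ge s^2/c$, since the last term of (3) is then redundant. In particular the pooled rates of Corollary 3.3 are optimal up to logarithms. At $S^2=s^2=\sigma^2(c+d+I)$ the lower bound has order $L^2$, so Definition 2.6 also gives the right threshold for nontrivial estimation.

*Proof sketch.* Each term comes from its own family of instances. For the leakage term, the policy plays action 1 only after a rare large observation, which has probability about $p$. The learner cannot tell whether the excess, of size $\sigma\sqrt{\log(1/p)}$, is signal or noise. This remains so even if the noise covariance is known. The full proof is in Appendix B.2.

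## 4 Application to Causal Inference with Panel Data

We use the sequential latent factor model of Agarwal et al. (2023). Unit $n$ is observed under control for $T_0$ steps, and then under intervention $a_n$ for $T_1$ steps. Its outcome at step $t$ under intervention $a$ is $\langle u_t^{(a)},v_n\rangle$ plus fresh, independent $\sigma$-subGaussian noise. The factors lie in $\mathbb R^r$, the pre-treatment time factors span $\mathbb R^r$, and $|\langle u_t^{(a)},v_n\rangle|\le1$.

The target is $\mu_n(a)$, the average of $\langle u_t^{(a)},v_n\rangle$ over the post-treatment steps. Let $Z_n$ be the vector of pre-treatment outcomes, $X_n$ its noiseless version, and $Y_n$ the average observed post-treatment outcome. The linear map $v_n\mapsto X_n$ is injective, so $\mu_n(a)=\langle\theta(a),X_n\rangle$ for some $\theta(a)$ in its image $W^*$.

This is the model of Section 2 with $d=T_0$ and $\eta=\sigma/\sqrt{T_1}$. Here and in Section 5 we assume $\sigma=\Theta(1)$ and $L=O(r/\sqrt{T_0})$, which is the scaling used by Agarwal et al. (2023).

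**Theorem 4.1 (Prediction error).** Fix $n$, any policy, and $0\le\rho\le\sigma^2$. With probability at least $1-2\delta$, for every $a$ such that Assumption 3.2 holds at $(n,a)$,
$$\big|\langle\widehat\theta_n^\star(a),Z_{n+1}\rangle-\mu_{n+1}(a)\big|=\widetilde O\left(\frac{r^{3/2}}{\sqrt{T_0}}+\frac r{\sqrt{c_n(a)T_1}}+\frac{r^2}{\sqrt{n\,c_n(a)}}\right).$$

The proof is in Appendix C.1. The earlier bound for this regression has leading term $r^2/\sqrt{n\wedge T_0}$ and needs $c_n(a)=\Omega(n/r)$. Under that condition ours is smaller by a factor of at least $\sqrt r$, up to logarithms. For long panels its dependence on $n$ is $1/n$ instead of $1/\sqrt n$.

## 5 Learning How to Treat with Optimism

Suppose now that $N$ units arrive in turn, and let $R_N=\sum_{n\le N}(\max_a\mu_n(a)-\mu_n(a_n))$ be the regret. By (9), a rough estimate of $W^*$ already represents every slope exactly on the true covariates. We can therefore freeze the subspace early and run LinUCB in $r$ dimensions. Write $\|f\|_{\mathbf B}=\sqrt{f^\top\mathbf Bf}$ and $\zeta=2\sigma L\sqrt{2\log(2AN/\delta)}$.

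**Algorithm 1 (Optimistic PCR).**

1. Assign interventions arbitrarily up to the first round $N_0$ with $\sigma_r(\mathbf Z_{N_0}(\star))\ge2U_{N_0}(\star)$. Set $\mathbf Q=\mathbf Q_{N_0}(\star)$ and $f_n=\mathbf Q^\top Z_n$.
2. In round $n>N_0$, let $k_n(a)$ count the rounds $N_0<t<n$ with $a_t=a$. Summing over those rounds, compute
$$\mathbf G_n(a)=\sigma^2\mathbf I+\sum f_tf_t^\top,\qquad\widehat\beta_n(a)=\mathbf G_n(a)^{-1}\sum f_tY_t,$$
$$w_n(a)=\eta\sqrt{\log\det(\mathbf G_n(a)/\sigma^2)+2\ell}+\zeta\big(1+\sqrt{k_n(a)}\big).$$
3. Assign the intervention maximizing $\langle\widehat\beta_n(a),f_n\rangle+w_n(a)\|f_n\|_{\mathbf G_n(a)^{-1}}$.

**Theorem 5.1 (Regret).** With probability at least $1-3\delta$, Algorithm 1 satisfies
$$\frac{R_N}N=\widetilde O\left(\frac{N_0+Ar}N+r\sqrt{\frac A{NT_1}}+\frac{r^{3/2}}{\sqrt{T_0}}\right).$$

The proof is in Appendix C.2. By (5), the first phase ends no later than the first round with $\mathrm{snr}_n(\star)\ge3$. Hence $N_0=\widetilde O(n_0+r)$ if $\sigma_r(\mathbf X_n(\star))=\Omega(\sqrt{nT_0/r})$ for $n\ge n_0$ and $T_0/r$ exceeds a large enough constant. The explore-first algorithm of Agarwal et al. (2023) has an $N^{-1/3}$ term in its average regret. Ours has $N^{-1/2}$ and needs no condition on the units that receive any given intervention.

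## 6 Conclusion

We identified the minimax rate of adaptive error-in-variables regression up to logarithms and showed that PCR attains it. Adaptivity enters the rate through the leakage. Two gaps remain between our bounds: the logarithms in $J$, and the regime of very large outcome noise, where $\bar L\gg L$. Our lower bound also uses the fact that the noise distribution is unknown. It would be interesting to know whether the leakage term can be removed when the noise is known to be Gaussian.

## A Martingale Concentration with Leakage

*Proof of Lemma 2.5.* For (a), take $q_t=\pi_t$. For (b), use Laplace's rule: $q_t$ gives probability $(m_{t-1}+1)/(t+1)$ to the guess being wrong. Then $\prod_{t\le n}q_t(b_t)=m_n!\,(n-m_n)!/(n+1)!$, and $\pi_t\le1$.

For the last claim, always guess $0$, so that $m_n=c=c_n(a)$. We have $\log\binom nc\le c\log(en/c)$. The right side increases in $c\in[1,n]$, so it lies between $\log(n+1)$ and $n$. ∎

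We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^x$ with probability at most $e^{-x}$.

**Lemma A.1 (Mixtures under selection).** Let $\nu$ be a probability measure. Let $\phi_t(u)>0$ be jointly measurable and $\mathcal G_t$-measurable, with $\mathbb E[\phi_t(u)\mid\mathcal F_t]\le1$. With probability at least $1-e^{-x}$, for all $n$,
$$\log\int\prod_{t\le n}\phi_t(u)^{b_t}\,\nu(du)\le I_n(a)+x.$$
If instead $\phi_t(u)$ is $\mathcal F_{t+1}$-measurable with $\mathbb E[\phi_t(u)\mid\mathcal H_t]\le1$, the same holds with $0$ in place of $I_n(a)$.

*Proof.* Let $D_t(u)=\phi_t(u)^{b_t}q_t(b_t)/\pi_t(b_t)$, which is defined almost surely. Averaging over the action cancels the policy:
$$\mathbb E[D_t(u)\mid\mathcal G_t]=\sum_{b:\,\pi_t(b)>0}q_t(b)\phi_t(u)^b\le q_t(0)+q_t(1)\phi_t(u).$$
Since $q_t$ is $\mathcal F_t$-measurable, $\mathbb E[D_t(u)\mid\mathcal F_t]\le1$. By Tonelli's theorem, $\int\prod_{t\le n}D_t(u)\,\nu(du)$ is a nonnegative supermartingale for $(\mathcal F_{n+1})$. Ville's inequality and Definition 2.4 give the first claim. In the second case $b_t$ is $\mathcal H_t$-measurable, so the same argument works with $D_t(u)=\phi_t(u)^{b_t}$. ∎

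**Lemma A.2.** Fix a unit vector $v$ and $\lambda,x>0$. Let $\mathbf M$ stack $\mathcal F_t$-measurable vectors $M_t$ over the rounds $t\le n$ with $a_t=a$, and let $w=\mathbf E_n(a)v/\sigma$. Each of the following holds for all $n$ with probability at least $1-e^{-x}$:
$$\|w\|^2\le4\big(c_n(a)+I_n(a)+x\big),\tag{12}$$
$$w^\top\mathbf M(\mathbf M^\top\mathbf M+\lambda\mathbf I)^{-1}\mathbf M^\top w\le\log\det(\mathbf I+\mathbf M^\top\mathbf M/\lambda)+2I_n(a)+2x.\tag{13}$$
Both also hold for $w=\mathbf\Xi_n(a)/\eta$ and $\mathcal H_t$-measurable $M_t$, with $0$ in place of $I_n(a)$.

*Proof.* Let $w_t$ be $\langle v,\epsilon_t\rangle/\sigma$ or $\xi_t/\eta$. For an independent standard normal $g$, we have $e^{w_t^2/4}=\mathbb E_g e^{gw_t/\sqrt2}$. Its conditional mean is thus at most $\mathbb E e^{g^2/4}=\sqrt2$. Lemma A.1 with $\phi_t=e^{w_t^2/4}/\sqrt2$ gives (12).

For (13), take $\phi_t(u)=\exp(w_t\langle u,M_t\rangle-\langle u,M_t\rangle^2/2)$ and $\nu=N(0,\lambda^{-1}\mathbf I)$. The logarithm of the Gaussian integral is half the left side of (13) minus half the log-determinant. ∎

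**Lemma A.3.** With probability at least $1-\delta$, for all $n$ and $a\in[A]$, (5) holds, and (6) holds whenever $\sigma_r(\mathbf Z)\ge2U$. On the same event, the first inequality of each display holds for $\star$.

*Proof.* There are $6A+2\le8A$ inequalities, so it suffices that each fails with probability at most $e^{-\ell}$.

The unit sphere of a $k$-dimensional space has a $1/2$-net of size at most $5^k\le e^{2k}$. The norm of a linear map is at most twice its maximum on such a net. Applying (12) with $x=\ell+2k$ over nets of $\mathbb R^d$ and $W^*$ bounds $\|\mathbf E\|$ and $\|\mathbf E\mathbf P\|$. The outcome version of (12) gives $\|\mathbf\Xi\|^2\le4\eta^2(c_n(a)+\ell)$. This proves (5).

For (6), we use $\mathbf M=\mathbf X$ with the covariate noise and $\mathbf M=\mathbf Z\mathbf P$ with the outcome noise. Apply (13) for every $j\ge1$, with $\lambda_j=2^j\sigma^2$ and $x_j=\ell+\log(j(j+1))$. The failure probabilities sum to $e^{-\ell}$.

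Suppose $\hat s=\sigma_r(\mathbf Z)\ge2U$. Both choices of $\mathbf M$ have rank at most $r$, and both lie within $U$ of $\mathbf Z$ by (5). Weyl's inequality gives $\sigma_r(\mathbf M)\ge\hat s/2$ and $\sigma_1(\mathbf M)\le\frac32\sigma_1(\mathbf Z)$. Since $\hat s^2/4\ge16\sigma^2$, some $j\geq1$ satisfies $\hat s^2/8<\lambda_j\le\hat s^2/4$. For this $j$:

- $\mathbf\Pi_{\mathbf M}\preceq2\mathbf M(\mathbf M^\top\mathbf M+\lambda_j\mathbf I)^{-1}\mathbf M^\top$, because $\lambda_j\le\sigma_r(\mathbf M)^2$;
- the log-determinant is at most $r\log(1+18\kappa(\mathbf Z)^2)\le2r\log(5\kappa(\mathbf Z))$;
- $\log(j(j+1))\le2\log\log_2(\hat s^2/\sigma^2)$.

Therefore $\|\mathbf\Pi_{\mathbf M}w\|^2\le4(\widehat J+I)$, with $I$ replaced by $0$ for the outcome noise. That case is the third inequality of (6). The choice $v=\theta/\|\theta\|$ gives the second, which is trivial if $\theta=0$. Adding $2d$ to $x_j$ and letting $v$ range over a net of $\mathbb R^d$ gives the first. ∎

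## B Proofs for Section 3

### B.1 Proofs of Theorem 3.1 and Inequality (4)

*Proof of Theorem 3.1.* Work on the event of Lemma A.3. Let $a'=a$ for (2) and $a'=\star$ for (3). For both $a$ and $a'$, Weyl's inequality and $\mathrm{snr}\ge4$ give $\sigma_i(\mathbf Z)/\sigma_i(\mathbf X)\in[3/4,5/4]$ for $i\le r$. It follows that $J(\mathbf Z)\le2J(\mathbf X)$, $\sigma_r(\mathbf Z)\ge3U$, and $\tau=\tau_n(a')\le1/3$. By Step 1 of the proof of Theorem 3.4,
$$\tilde s\ge\sigma_r(\mathbf X_n(a)\mathbf P\mathbf Q)-U_n(a)\ge s\sqrt{1-\tau^2}-s/4\ge s/2\ge2U_n(a).$$
So Theorem 3.4 applies. Since $\rho\le V^2$, it gives
$$\|\widehat\theta-\theta(a)\|^2\lesssim\frac{\eta^2J+\sigma^2L^2(J+I)}{s^2}+\frac{L^2V^4}{s^4}+\bar L^2\tau^2.$$
Write $V^2=16\sigma^2c+D$, where $D\lesssim\sigma^2(J+I)$ and $D\le s^2$. Then $V^4/s^4\lesssim\sigma^4c^2/s^4+\sigma^2(J+I)/s^2$. Splitting $U^2$ in the same way gives
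$$\tau_n(a)^2\lesssim\frac{\sigma^2(d+J+I)}{s^2}+\frac{\sigma^4c^2}{s^4},\qquad\tau_n(\star)^2\lesssim\frac{\sigma^2(d+J_\star)}{S^2}+\frac{\sigma^4n^2}{S^4}.$$
This proves (2) and (3). ∎

*Proof of (4).* Let $\mathbf Q=\mathbf Q_n(a)$ and $\mathbf M=\mathbf Z\mathbf Q$. Then $\mathbf M^\top\mathbf Z=\mathbf M^\top\mathbf M\mathbf Q^\top$ and $\mathbf Y=\mathbf Z\theta+\mathbf\Xi-\mathbf E\theta$. Hence $\|\widehat\theta-\mathbf Q\mathbf Q^\top\theta\|\le\|\mathbf\Xi-\mathbf E\theta\|/\hat s+\rho L/\hat s^2$. The two subspaces have equal dimension, so $\|(\mathbf I-\mathbf Q\mathbf Q^\top)\mathbf P\|=\|\mathbf P^\perp\mathbf Q\|$. This is at most $\|\mathbf E\|/\hat s$ by (8). ∎

### B.2 Proof of Theorem 3.5

We build five families, which give lower bounds of order
$$\frac{\eta^2r}{s^2},\qquad\frac{\sigma^2L^2(r-1)}{s^2},\qquad\frac{\sigma^2L^2(d-r)}{S^2},\qquad\frac{\sigma^4L^2c^2}{s^4},\qquad\frac{\sigma^2L^2I}{s^2}.$$
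The largest of these is at least a constant times the claimed bound, because $r\ge2$ and $S\ge s$.

Unless stated otherwise, $W^*=\mathrm{span}(e_1,\dots,e_r)$ and $\theta(a)=0$ for $a\ne1$. The first $r$ rounds use action 2 and covariates $Se_1,\dots,Se_r$. Rounds that we do not describe use action 2, with zero covariates and no noise. In Families 1–4 the actions are fixed in advance, so there is no leakage.

Families 1–3 use noise $N(0,\sigma^2\mathbf I)$ and $N(0,\eta^2)$, and follow Assouad's method. Let $\omega$ have entries $\pm1$ on a set $K$ and zeros elsewhere, and let $\theta(1)=\theta_0+\Delta\omega$. Suppose that flipping one sign changes the law of the data by Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

For uniform $\omega$, the signs of $\bar\theta-\theta_0$ on $K$ therefore make at least $|K|/4$ errors in expectation. They make at most $|K|$ errors, so they make at least $|K|/8$ with probability at least $1/8$. Each error adds at least $\Delta^2$ to the squared loss. Thus for some $\omega$ the loss is at least $\Delta^2|K|/8$ with probability at least $1/8$. In these three families (11) holds surely.

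**Family 1: outcome noise.** Take $K=[r]$ and $\theta(1)=\eta\omega/(2s)$, whose norm is at most $L$. Play action 1 on $se_1,\dots,se_r$. A flip moves one outcome mean by $\eta$, so the divergence is $1/2$.

**Family 2: noise inside $W^*$.** Take $K=\{2,\dots,r\}$, $h=\sigma/(4s)$ and $\theta(1)=\frac L2(e_1+h\omega)$. Play action 1 on $2se_1$ and on $2s(e_j-h\omega_je_1)$ for $j\in K$. Since $h\|\omega\|\le1/4$, the singular values lie in $[1.5s,2.5s]$. The outcome means do not depend on $\omega$. A flip moves one covariate entry by $\sigma$, so the divergence is $1/2$.

**Family 3: unknown subspace.** Take $K=\{r+1,\dots,d\}$ and $v=e_1+\sigma\omega/(3S)$, so that $1\le\|v\|^2\le10/9$. Replace $e_1$ by $v$ in $W^*$ and in the first $r$ rounds. Play action 1 on $sv,se_2,\dots,se_r$, with $\theta(1)=Lv/2$. The outcome means again do not depend on $\omega$. A flip has divergence $2(s^2+S^2)/(9S^2)\le1/2$.

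Families 4 and 5 each consist of two instances whose data have the *same* law. Any estimate is at distance at least half the gap from one of the two slopes. There is no outcome noise, and covariate noise occurs only where stated.

**Family 4: unknown noise covariance.** Let $k=c-r\ge11c/12\ge22$ and $h=\sigma^2k/(16s^2)\le1/16$. Set $\theta^\pm(1)=\frac L2(e_1\pm he_2)$. Play action 1 on $2se_j$ for $j\in[r]\setminus\{2\}$, and then on $k$ rounds with
$$X_t=G_t(e_2\mp he_1),\qquad\epsilon_t=G_t'(e_2\pm e_1).$$
Here $G_t\sim N(0,8s^2/k)$ and $G'_t\sim N(0,\sigma^2/2)$ are independent, so the noise is $\sigma$-subGaussian.

The outcomes of these $k$ rounds are zero, and the other outcomes agree in the two instances. The off-diagonal covariance of $Z_t$ is $\mp8s^2h/k\pm\sigma^2/2=0$, and the diagonal does not depend on the sign. So the two laws agree. In one instance, the error is therefore at least $Lh/2$ with probability at least $1/2$.

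By Chebyshev's inequality, $\sum G_t^2\in[4s^2,12s^2]$ except with probability $8/k$. In that case the top $r$ singular values of $\mathbf X_n(1)$ lie in $[2s(1-h),\sqrt{12}\,s(1+h)]$, and (11) holds. Finally, $1/2-8/22\ge1/8$.

**Family 5: leakage.** We may assume $I\ge6$, since otherwise Family 2 covers this term. Choose an integer $1\le k\le c/12$ and $p\in[c/(2n),1/4]$ with
$$I/24\le k\log(1/p)\le I/4.$$
Such a pair exists. The middle quantity is at most $I/4$ at $(k,p)=(1,1/4)$, and at least $I/24$ at $(\lfloor c/12\rfloor,c/(2n))$. It is continuous in $p$ and at most doubles when $k$ increases by one.

Put $\gamma=\sigma\sqrt{\log(1/p)}$ and $m=s/\sqrt k$, so that
$$\frac{\sigma^2I}{24s^2}\le\frac{\gamma^2}{m^2}\le\frac14.$$
Put $p'=p(1-p)$ and $n'=\lfloor2k/p'\rfloor\le8k/(3p)\le4n/9$. Play action 1 on $se_2,\dots,se_r$. For each of the next $n'$ rounds, draw independent Bernoulli$(p)$ variables $B_t,B'_t$ and set

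- instance 0: $X_t=(m-\gamma(B'_t-p))e_1$ and $\epsilon_t=\gamma(B_t-p)e_1$;
- instance 1: $X_t=(m+\gamma(B_t-p))e_1$ and $\epsilon_t=-\gamma(B'_t-p)e_1$.

The noise is independent of $X_t$ and has the same covariance in both instances. The inequality of Kearns and Saul (1998; see Berend and Kontorovich, 2013) states that $B_t-p$ is subGaussian with variance proxy $(1-2p)/(2\log\frac{1-p}p)$. For $p\le1/4$ this is at most $1/\log(1/p)$, so Assumption 2.1 holds.

In both instances $Z_t=(m+\gamma(B_t-B_t'))e_1$. The policy plays action 1 in the first $k$ of these rounds with $Z_t=(m+\gamma)e_1$, and action 2 otherwise. A selected round has $(B_t,B'_t)=(1,0)$. Its true covariate in instance $i$ is thus $x_ie_1$, where $x_0=m+\gamma p$ and $x_1=m+\gamma(1-p)$ both lie in $[m,1.5m]$.

In instance $i$, let $\theta(1)=(Lm/x_i)e_1$. Every selected outcome equals $Lm$ and all other outcomes are zero, so the two laws agree. The gap between the slopes is
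$$\frac{Lm\gamma(1-2p)}{x_0x_1}\ge\frac{L\gamma}{5m}\gtrsim\frac{\sigma L\sqrt I}s.$$

To bound the leakage, forecast $q_t(1)=p'$ while selection is still possible, and forecast the known action in all other rounds. Since $3p/4\le p'\le3/16$, the leakage is at most
$$k\log\frac1{p'}+\frac{n'p'}{1-p'}\le k\Big(\log\frac1p+\log\frac43+\frac{32}{13}\Big)\le4k\log\frac1p\le I.$$

The waiting time for $k$ selections has mean $k/p'$. By Markov's inequality, all $k$ occur within the $n'$ rounds with probability at least $1/2$. On this event the nonzero singular values of $\mathbf X_n(1)$ are $s$ and $\sqrt k\,x_i\in[s,1.5s]$. The $n'$ rounds add at most $(1.5m)^2n'\le12s^2n/c$ to $\|\mathbf X_n(\star)\|^2$, so (11) holds. The event is determined by the data. Hence in one instance it occurs together with an error of at least half the gap, with probability at least $1/4$. ∎

## C Proofs for Sections 4 and 5

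### C.1 Proof of Theorem 4.1

Write $d=T_0$, $c=c_n(a)$ and $\widehat\theta=\widehat\theta_n^\star(a)$. The prediction error equals
$$\langle\mathbf P(\widehat\theta-\theta(a)),X_{n+1}\rangle+\langle\widehat\theta,\epsilon_{n+1}\rangle.$$
Theorem 3.4 applies as in Appendix B.1. It bounds the first term by $\sqrt d\,\mathrm{err}$ and gives $\|\widehat\theta\|\le2L+\mathrm{err}$. Since $\widehat\theta$ is $\mathcal F_{n+1}$-measurable, the second term is $\widetilde O(\|\widehat\theta\|)$ for all $a$ with probability at least $1-\delta$. The error is thus $\widetilde O(\sqrt d\,\mathrm{err}+L)$.

Under Assumption 3.2 we have $\tilde s=\Omega(\sqrt{cd/r})$, $\widehat J=\widetilde O(r)$ and $I,V^2=\widetilde O(c)$. Also $\tau=\widetilde O(\sqrt{r/n}+r/d)$ and $U/\tilde s=\widetilde O(\sqrt{r/c}+\sqrt{r/d})$. Hence
$$\sqrt d\,\mathrm{err}=\widetilde O\left(\frac{\eta r}{\sqrt c}+L\sqrt r+\frac{Lr}{\sqrt d}+\Big(\sqrt{\frac rn}+\frac rd\Big)\Big(\sqrt{\frac rc}+\sqrt{\frac rd}\Big)\big(L\sqrt d+\eta\sqrt r\big)\right).$$
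Since $r\le c\le n$ and $r\le d$, the first two factors of the last term have product at most $r/\sqrt{nc}+3\sqrt{r/d}$. Substituting $L=O(r/\sqrt d)$ and $\eta=\sigma/\sqrt{T_1}$ completes the proof. ∎

### C.2 Proof of Theorem 5.1

Each round has regret at most $2$, so assume $N_0<N$. If $\|\mathbf P^\perp\mathbf Q\|\le1/2$, let $\theta^\circ(a)$ be the lift in (9), and otherwise set it to zero. The first case holds on the event of Lemma A.3, by (8).

The lift is determined by round $N_0$. So with probability at least $1-\delta$, we have $|\langle\theta^\circ(a),\epsilon_n\rangle|\le\zeta$ for all $a$ and all $N_0<n\le N$. With $\beta(a)=\mathbf Q^\top\theta^\circ(a)$, (9) gives $\mu_n(a)=\langle\beta(a),f_n\rangle-\langle\theta^\circ(a),\epsilon_n\rangle$. Dropping indices,
$$\mathbf G(\widehat\beta-\beta)=\sum f_t\xi_t-\sum f_t\langle\theta^\circ,\epsilon_t\rangle-\sigma^2\beta.$$

We bound the three terms in the $\mathbf G^{-1}$ norm. For the first, apply the outcome version of (13) with $M_t=f_t\mathbb 1\{t>N_0\}$, $\lambda=\sigma^2$ and $x=\ell$. It gives $\eta\sqrt{\log\det(\mathbf G/\sigma^2)+2\ell}$ for all $n$ and $a$, with probability at least $1-\delta$. The second is at most $\zeta\sqrt{k_n(a)}$, since $\sum f_tf_t^\top\preceq\mathbf G$. The third is at most $2\sigma L\le\zeta$. Therefore
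$$|\langle\widehat\beta_n(a),f_n\rangle-\mu_n(a)|\le w_n(a)\|f_n\|_{\mathbf G_n(a)^{-1}}+\zeta.$$

Let $y_n=\min\{1,\|f_n\|_{\mathbf G_n(a_n)^{-1}}\}$. By optimism and the trivial bound of $2$, round $n$ has regret at most $2y_n^2+2w_n(a_n)y_n+2\zeta$.

Every log-determinant is at most $\Lambda=r\log(1+\|\mathbf Z_N(\star)\|^2/\sigma^2)$. This is $\widetilde O(r)$, because $\|\mathbf Z_N(\star)\|\le\sqrt{NT_0}+U_N(\star)$. Playing $a$ raises its log-determinant by at least $\log(1+y_n^2)\ge y_n^2/2$, so $\sum_{n>N_0:\,a_n=a}y_n^2\le2\Lambda$.

By Cauchy–Schwarz, an intervention assigned $k$ times after round $N_0$ contributes regret at most
$$4\Lambda+2\big(\eta\sqrt{\Lambda+2\ell}+2\zeta\sqrt k\big)\sqrt{2k\Lambda}+2\zeta k.$$
Summing over interventions and adding $2N_0$ gives $R_N=\widetilde O\big(N_0+Ar+\eta r\sqrt{AN}+\zeta\sqrt r\,N\big)$. Since $\eta=\sigma/\sqrt{T_1}$ and $\zeta=\widetilde O(r/\sqrt{T_0})$, the theorem follows. ∎
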